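\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Rotor Axes of $n$ Salient Pole Generators from Order $\sqrt n$ PMUs: Generic Mesh Networks with Fluctuating Loads, Unknown Parameters and Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Phasor Measurement Units (PMUs), and how much knowledge of a power system, are needed to reconstruct the rotor motion of its $n$ generators. The generators follow the fourth-order model with saliency and stator losses, and the network is linear and reciprocal. The topology, all parameters, both inputs of every generator and all unmetered loads are unknown. The PMUs record, continuously and without noise, load currents that have a Brownian-like component uncorrelated with the unmetered loads. We show that a reciprocal network does not distort the phase of the saliency signature of a rotor. Hence, with at least $n$ PMUs and a rank condition, the rotor axes (the angles modulo $\pi/2$, without labels) are given by the eigenvalues of a measured matrix pencil. Our main result is that far fewer PMUs can suffice. Under a combinatorial condition on the network, which a square mesh meets with $4(\sqrt n-1)$ PMUs, all rotor axes and speeds are reconstructed exactly and causally. This holds for generic parameters, under an interval excitation condition, and outside a null set of rotor positions. Conversely, with fewer than $\sqrt n/2$ PMUs the task is impossible in every network, even if the model and the initial state are known. A local error bound for finitely many inexact measurements is also given.
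\end{abstract}

\section{Introduction}
\label{sec1}

Whether a power system survives a disturbance is largely decided by the motion of its rotors. Tracking this motion from Phasor Measurement Units (PMUs) is a central task of dynamic state estimation \cite{ZHAO}. An operator faces three difficulties at once: most generators have no PMU, the models are uncertain, and the mechanical powers and field voltages are seldom reported.

Observers with convergence guarantees have been designed mainly for one machine at a time. The third-order model is treated in \cite{LOR1}, and the design is tested on field data in \cite{LOR2}. The fourth-order model is treated in \cite{BOB22}, and an observer with error bounds under unknown inputs is given in \cite{NUG}. Our starting point is the work of Bobtsov, Ortega, Lorenz-Meyer and Schiffer \cite{BOB24}, who include transient saliency and stator resistance and propose an observer that does not use the field voltage. To monitor a whole system, their approach needs
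\begin{enumerate}[{\bf (i)}]
\item a PMU at the terminals of \emph{every} generator;
\item the electrical and mechanical \emph{parameters} of the machines;
\item the \emph{mechanical power} of every machine.
\end{enumerate}

Several methods address sparse measurements. They include recursive estimation with incomplete models \cite{KAT}, Gaussian process inference on linearized dynamics \cite{JAL} and graph neural operators trained on simulations \cite{LE}. Algebraic observability tests are developed in \cite{KAN}. All of them use a model of the machines to be estimated. We know of no earlier result that reconstructs the rotor angles exactly from fewer PMUs than generators when the model and the inputs are unknown.

In this paper we remove (i)--(iii) for the rotor axes and speeds, by using the saliency that \cite{BOB24} adds to the model as the source of information. A salient machine responds to a fast change of its current partly through the \emph{complex conjugate} of that change. The phase that a signal acquires on its way to the machine is therefore cancelled on its way back, and only the phase $2\delta$ imposed by the rotor remains. Lemma \ref{lem2} makes this exact for any number of machines and any reciprocal lossy network.

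We assume noise-free records and metered load currents with a Brownian-like component that is uncorrelated with the unmetered loads. Angles are understood modulo $\pi/2$ and without labels. In this setting we prove the following.
\begin{itemize}
\item With $m\ge n$ PMUs and a transfer impedance of rank $n$, the angles solve an eigenvalue problem at every instant (Proposition \ref{pro1}).
\item If the network can be divided into zones in two transversal ways, the angles are reconstructed with possibly far fewer PMUs (Proposition \ref{pro2}). This holds for generic parameters, after an excited interval, and outside a null set of rotor positions. On a square mesh $m=4(\sqrt n-1)$ PMUs suffice.
\item If $m<\sqrt n/2$, no estimator succeeds, even one that knows the model (Proposition \ref{pro4}). So the order $\sqrt n$ is optimal.
\end{itemize}
In contrast with \cite{BOB24}, we need fluctuating loads and we do not estimate the internal voltages.

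Several ingredients come from other fields. Tracking the saliency of one motor from its own terminals is standard in sensorless drives \cite{JAN}. Cancellation of phase distortion by conjugation is a principle of optics \cite{YAR}. That boundary measurements can determine quadratically many unknowns of a mesh is known for resistor networks \cite{CUR}, where the graph is given and the unknowns are conductances. To find low-rank matrices in a subspace we use the method of \cite{DEL,JLV}. The genericity theorem of \cite{JLV} does not cover our matrices, which are tied together by a sparse network, so we prove the required property directly.

The paper is organized as follows. Section \ref{sec2} gives the model and the problem. Section \ref{sec3} treats the case $m\ge n$ and Section \ref{sec4} contains the main result. The lower bound is proved in Section \ref{sec5}, and Section \ref{sec6} concludes.

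\section{Power System Model and PMU Measurements}
\label{sec2}

We write $j=\sqrt{-1}$ and identify $\C^m$ with $\R^{2m}$, so that real-linear maps of $\C^m$ are real $2m\times2m$ matrices. For complex vectors, $\langle a,b\rangle:=\sum_r a_rb_r$, without conjugation. A bar denotes conjugation and $(\cdot)^*$ the conjugate transpose.

\subsection{Fourth-order model of the generators}

Each generator $k=1,\dots,n$ obeys the two-axis model \cite{SAU,BOB24}. Omitting the index $k$ and the primes on the internal voltages, it reads
\begin{equation}
\label{sg}
\begin{aligned}
\dot\delta&=\omega, &\qquad T_{d0}'\dot E_q&=E_f-E_q-(X_d-X_d')i_d,\\
\dot\omega&=\frac{\omega_0}{2H}(P_m-P_e-D\omega), & T_{q0}'\dot E_d&=-E_d+(X_q-X_q')i_q,
\end{aligned}
\end{equation}
where $P_e=E_qi_q+E_di_d+(X_q'-X_d')i_di_q$. The reactances, time constants and inertia are positive. The inputs $P_m$ and $E_f$ are arbitrary continuous signals, so they may come from any governor and exciter. The stator equations are
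$$
v_q=E_q-Ri_q-X_d'i_d,\qquad v_d=E_d+X_q'i_q-Ri_d .
$$
Generator $k$ is connected at bus $g(k)$, and these buses are distinct. In the network frame its terminal voltage, current and internal voltage are
$$
v_{g(k)}=(v_q-jv_d)e^{j\delta_k},\qquad i_k=(i_q-ji_d)e^{j\delta_k},\qquad \varepsilon_k=(E_q-jE_d)e^{j\delta_k}.
$$
The stator equations then take the form
\begin{equation}
\label{stator}
v_{g(k)}=\varepsilon_k-z_ki_k-js_ku_k\bar i_k,
\end{equation}
with
$$
u_k:=e^{2j\delta_k},\qquad z_k:=R+j\frac{X_d'+X_q'}{2},\qquad s_k:=\frac{X_q'-X_d'}{2}.
$$
We assume that every generator is salient, that is, $s_k\neq0$.

\subsection{Network and available PMU measurements}

The buses and lines form a graph $\mathcal G$. Let $\mathcal Y$ be the space of complex \emph{symmetric} matrices, indexed by the buses, whose off-diagonal entries vanish outside the edges of $\mathcal G$. Lines, transformers without phase shift, shunts and impedance loads are described by an admittance matrix $Y\in\mathcal Y$. PMUs are placed at $m$ distinct buses, which need not be generator buses. Each one records the bus voltage and the current injected by a local load. Thus
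\begin{equation}
\label{net}
Yv=B_gi+B_pI+w,\qquad V=B_p^\top v .
\end{equation}
The columns of $B_g$ and $B_p$ are the unit vectors of the generator and PMU buses. The signals $V(t),I(t)\in\C^m$ form the PMU record. The vector $w(t)$ collects the unmetered current injections, which may be present at any bus.

We assume throughout that \eqref{stator}, \eqref{net} have a unique solution $(v,i)$ for all $\delta,\varepsilon,I,w$. This is true, for instance, if $\im Y\prec0$. Indeed, a solution of the homogeneous equations satisfies
$$
v^*(\im Y)v=\sum_k\im(\bar v_{g(k)}i_k)\ge\sum_k\min\{X_{dk}',X_{qk}'\}|i_k|^2,
$$
and hence vanishes.

\subsection{Final model and problem formulation}

Let $E\in\R^{2n}$ stack the vectors $E_q$ and $E_d$. Solving \eqref{stator}, \eqref{net} gives
\begin{equation}
\label{out}
V=Z(\delta)I+K(\delta)E+L(\delta)w,\qquad K=\begin{bmatrix}K_q&K_d\end{bmatrix},
\end{equation}
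with real matrices $Z,K,L$. Their entries are trigonometric polynomials in $\delta\in\R^n$ divided by one that never vanishes. We call $Z(\delta)\in\R^{2m\times 2m}$ the \emph{instantaneous impedance}. We also define $C_k(\delta)\in\R^{2\times2m}$ by requiring that $i_k=C_k(\delta)I$ when $E=0$ and $w=0$.

Load fluctuations are commonly modeled by Ornstein--Uhlenbeck processes \cite{MIL}. We need only the following property, in which $[\cdot,\cdot]$ is the matrix of quadratic covariations \cite{REV}.

\begin{assumption}
\label{ass1}
All signals are adapted to a common filtration. The currents $I$ and $w$ are continuous semimartingales with $[w,I]=0$ and $[I,I]_t=\int_0^t\Sigma(t')\,dt'$, where $\Sigma(t)\in\R^{2m\times2m}$ is continuous and positive definite.
\end{assumption}

The matrix $\Sigma$ is unknown and may be arbitrarily small. The fluctuation may be natural, or it may be a probing signal.

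\medskip
\noindent{\bf Problem Formulation.} Define the \emph{rotor axes} as the multiset
$$
\mathcal A(\delta):=\{e^{4j\delta_1},\dots,e^{4j\delta_n}\}.
$$
It lists the positions of the $n$ pairs of $d$- and $q$-axes. Compute $\mathcal A(\delta(t))$ from the record $(V,I)$ on $[0,t]$, with no knowledge of $\mathcal G$, the parameters, the inputs, $w$ or the initial state. We consider two cases.
\begin{enumerate}[{\bf PF1}]
\item (\emph{Full} coverage) $m\ge n$.
\item (\emph{Sparse} coverage) $m$ may be much smaller than $n$.
\end{enumerate}

\begin{remark}
The reconstruction uses only \eqref{stator}, \eqref{net} and the fact that $\delta$ and $E$ are continuously differentiable. It therefore applies equally to models with more rotor windings, with the subtransient reactances in \eqref{stator}, provided that they differ.
\end{remark}

\section{Reconstruction with Full PMU Coverage}
\label{sec3}

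\subsection{Preliminary lemmata}

The first lemma shows that $Z(\delta(t))$ is measurable. The second one shows how it encodes the angles.

\begin{lemma}
\label{lem1}
\begin{enumerate}[{\bf (i)}]
\item Under Assumption \ref{ass1}, almost surely, for all $t>0$,
\begin{equation}
\label{zqv}
Z(\delta(t))=\lim_{\tau\downarrow0}\big([V,I]_t-[V,I]_{t-\tau}\big)\big([I,I]_t-[I,I]_{t-\tau}\big)^{-1}.
\end{equation}
\item For any continuous record, let $\operatorname{av}$ denote the average over $[t-\tau,t]$, and put $I_0:=I-\operatorname{av}I$ and $\Gamma:=\operatorname{av}(I_0I_0^\top)$. Suppose that $\Gamma\succeq\rho^2\,\Id$ with $\rho>0$, and that $V(\cdot)-Z(\delta(t))I(\cdot)$ stays within distance $b$ of a constant on this window. Then
$$
\big\|\operatorname{av}(VI_0^\top)\,\Gamma^{-1}-Z(\delta(t))\big\|\le b/\rho .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The processes $Z(\delta)$, $L(\delta)$ and $K(\delta)E$ are $C^1$. By \eqref{out} and integration by parts, $V$ equals $\int Z\,dI+\int L\,dw$ plus a process of finite variation. Hence $[V,I]_t=\int_0^tZ\Sigma\,dt'$, and (i) follows by continuity.

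For (ii), write $V=Z(\delta(t))I+\text{const}+r$ with $|r|\le b$. The error is $\operatorname{av}(rI_0^\top)\Gamma^{-1}$. For unit vectors $p,q$, the Cauchy--Schwarz inequality gives
$$
\big|\operatorname{av}\big((p^\top r)(I_0^\top\Gamma^{-1}q)\big)\big|\le b\,(q^\top\Gamma^{-1}q)^{1/2}\le b/\rho. \qedhere
$$
\end{proof}

\begin{remark}
The covariations in \eqref{zqv} can be computed causally from one sample path, by a formula that does not depend on the law of the process \cite{KAR}. Part (ii) covers deterministic probing. If $w$ is Lipschitz then $b=O(\tau)$ by \eqref{out}, and bounded measurement errors add to $b$ a term proportional to their size.
\end{remark}

For a real-linear map $Z$ of $\C^m$, let $\Omega(Z)\in\C^{2m\times2m}$ be the matrix, in the standard basis of $\R^{2m}$, of the real-bilinear form
$$
(a,b)\mapsto\langle Za,b\rangle-\langle Zb,a\rangle .
$$
It measures the failure of reciprocity and is computed from $Z$ alone. Define also the real matrices
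$$
W_k:=C_k^\top JC_k,\qquad M_k:=\frac{\partial Z}{\partial\delta_k},\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
Note that $W_k$ is the matrix of the form $(a,b)\mapsto\im(\overline{C_ka}\;C_kb)$.

\begin{lemma}
\label{lem2}
For every $\delta$,
\begin{equation}
\label{key}
\Omega(Z(\delta))=-2\sum_{k=1}^n s_k\,e^{2j\delta_k}\,W_k(\delta).
\end{equation}
Moreover, $M_k=\Lambda_kC_k$ for some $\Lambda_k(\delta)\in\R^{2m\times2}$. In particular $\rank M_k\le2$.
\end{lemma}

\begin{proof}
Let $(v,i)$ and $(v',i')$ solve \eqref{stator}, \eqref{net} with $\varepsilon=0$, $w=0$ and with $I=a$ and $I=b$, respectively. Since $Y$ is symmetric, $\langle v,Yv'\rangle=\langle v',Yv\rangle$. By \eqref{net} this says that
$$
\langle Za,b\rangle-\langle Zb,a\rangle=\sum_k\big(v'_{g(k)}i_k-v_{g(k)}i_k'\big).
$$
Substitute \eqref{stator}. The terms with $z_k$ cancel, and the $k$-th summand becomes
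$$
js_ku_k(\bar i_ki_k'-\bar i_k'i_k)=-2s_ku_k\im(\bar i_ki_k').
$$
This proves \eqref{key}.

Next differentiate the equations for $(v,i)$ with respect to $\delta_k$. The derivative solves \eqref{stator}, \eqref{net} with $I=0$, $w=0$, $\varepsilon_l=0$ for $l\ne k$, and $\varepsilon_k=2s_ku_k\overline{C_ka}$. Hence $M_ka$ is a real-linear function of $C_ka$.
\end{proof}

The point of \eqref{key} is that $s_kW_k$ is \emph{real}. Line losses, stator losses and the interaction between the machines all change $W_k$, but none of them changes the phase of its coefficient.

\subsection{The rotor axes as eigenvalues}

\begin{proposition}
\label{pro1}
Suppose that $Y$ is invertible and that the transfer impedance $\Theta:=B_p^\top Y^{-1}B_g\in\C^{m\times n}$ has rank $n$. Then, for every $\delta$ and every $\lambda\in\C$, the matrix $\Omega=\Omega(Z(\delta))$ satisfies
$$
\rank(\Omega-\lambda\bar\Omega)=2n-2\,\#\{k:e^{4j\delta_k}=\lambda\}.
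$$
Under Assumption \ref{ass1}, this formula and \eqref{zqv} solve {\bf PF1} almost surely at all $t>0$.
\end{proposition}

\begin{proof}
Let $\mathcal X$ be the real-linear map $i\mapsto(z_ki_k+js_ku_k\bar i_k)_k$. For $\varepsilon=0$ and $w=0$, eliminating $v$ gives
$$
(B_g^\top Y^{-1}B_g+\mathcal X)\,i=-\Theta^\top I .
$$
The operator on the left is invertible by unique solvability, and $\Theta^\top$ is onto. So the matrix $C\in\R^{2n\times2m}$ that stacks the $C_k$ has full row rank. By \eqref{key},
$$
\Omega-\lambda\bar\Omega=C^\top\diag\big(-2s_k(u_k-\lambda\bar u_k)J\big)\,C .
$$
Its rank is that of the middle factor, whose $k$-th block vanishes if $\lambda=u_k^2$ and is invertible otherwise.
\end{proof}

\begin{remark}
Proposition \ref{pro1} imposes no condition on the rotor motion. It holds at an equilibrium as well as during pole slipping.
\end{remark}

\section{Reconstruction with Sparse PMU Coverage}
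\label{sec4}

In this section $n\ge2$. Equation \eqref{key} has of the order of $m^2$ entries. It would give that many angles if the matrices $W_k$ were known up to real factors. We obtain them from the data as follows. As the rotors swing, $Z(\delta(t))$ moves on a surface whose tangent space is spanned by $M_1,\dots,M_n$. We show that, generically, the only matrices of rank at most two in this space are the multiples of the $M_k$. The row space of $M_k$ then gives $W_k$ up to a real factor.

\subsection{Assumptions on the topology and the excitation}

\begin{assumption}
\label{ass2}
There are two partitions of the buses into \emph{zones} with the following properties.
\begin{enumerate}[{\bf (a)}]
\item No two generators share a zone in both partitions.
\item In each zone, every generator bus is joined to a PMU bus by a path inside the zone. Every two generator buses of the zone are joined to PMU buses by two vertex-disjoint such paths. Paths of length zero are allowed.
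\end{enumerate}
\end{assumption}

The estimator does not need to know the partitions. The basic example is the $\ell\times\ell$ mesh with a generator at every bus and a PMU at each of the $4(\ell-1)$ boundary buses. The zones are the rows in one partition and the columns in the other. Two generators in a row are joined to opposite ends of that row. The assumption is preserved if lines are added or subdivided, or if generators are moved behind their own step-up transformers.

\begin{assumption}
\label{ass3}
There is $t_c>0$ such that no nonzero trigonometric polynomial on $\R^n$ vanishes on the whole arc $\{\delta(t):0\le t\le t_c\}$.
\end{assumption}

This is an interval excitation condition, and $t_c$ and the size of the swings may be arbitrarily small. It holds, for example, if the speeds are constant on $[0,t_c]$ and rationally independent. The next lemma shows that it also holds under ambient noise.

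\begin{lemma}
\label{lem3}
Suppose that $\dot\omega$ is a continuous semimartingale and that, for some $c>0$ and all $t\ge t'$, one has $[\dot\omega,\dot\omega]_t-[\dot\omega,\dot\omega]_{t'}\succeq c(t-t')\Id$. Then, almost surely, no nonzero trigonometric polynomial vanishes along $\delta$ on any time interval.
\end{lemma}

\begin{proof}
Choose partitions $(t_r)$ of the time axis with mesh tending to zero along which, almost surely, the sums of $\Delta_r\dot\omega\,\Delta_r\dot\omega^\top$ converge to $[\dot\omega,\dot\omega]$ locally uniformly. Here $\Delta_r$ is the increment over $[t_r,t_{r+1}]$. Fix a path with this property.

Suppose that $f(\delta(t))=0$ on a compact interval, and put $\psi(t):=\nabla f(\delta(t))$. Differentiating twice gives $\psi^\top\dot\omega=-\omega^\top\nabla^2f(\delta)\,\omega$. Both $\psi$ and the right-hand side are $C^1$. Therefore
$$
\psi(t_r)^\top\Delta_r\dot\omega=\Delta_r(\psi^\top\dot\omega)-(\Delta_r\psi)^\top\dot\omega(t_{r+1})=O(t_{r+1}-t_r).
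$$
Summing the squares and passing to the limit yields
$$
0=\int\psi^\top d[\dot\omega,\dot\omega]\,\psi\ge c\int|\psi|^2dt .
$$
So every first partial derivative of $f$ also vanishes along $\delta$ on the interval. By induction all derivatives do, and $f=0$ because it is analytic.
\end{proof}

Given Assumption \ref{ass1}, the hypothesis of Lemma \ref{lem3} holds if the vector $P_m$ is the sum of a continuous process of finite variation and a nondegenerate Brownian motion that has zero covariation with $(I,w)$.

\subsection{Preliminary lemmata}

Let $\mathcal P$ be the space of real cubic forms in $c=(c_1,\dots,c_n)$ that contain none of the monomials $c_k^3$. By Lemma \ref{lem2}, all $3\times3$ minors of $M(c):=\sum_kc_kM_k$ belong to $\mathcal P$. Let $\mathfrak a$ be the set of real polynomials on $\R^{2m\times2m}$ that vanish at $Z(\delta)$ for all $\delta$, and put
\begin{equation}
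\label{tan}
\mathcal T(Z):=\{M\in\R^{2m\times2m}: df(Z)M=0\ \text{ for all } f\in\mathfrak a\}.
\end{equation}
We call $\delta$ \emph{regular} if the following conditions hold at $\delta$.
\begin{enumerate}[{\bf R1}]
\item The matrices $W_1,\dots,W_n$ are linearly independent.
\item The $3\times3$ minors of $M(c)$ span $\mathcal P$.
\item The numbers $e^{4j\delta_k}$ are distinct. Moreover, $\mathcal A(\delta')=\mathcal A(\delta)$ and $Z(\delta')=Z(\delta)$ together imply $\delta'=\delta$ modulo $\pi$.
\item $\mathcal T(Z(\delta))=\spn\{M_1,\dots,M_n\}$.
\end{enumerate}
Lemma \ref{lem4} shows how to compute the axes at a regular point. Lemmata \ref{lem5} and \ref{lem6} show that regularity is generic.

Consider the following procedure. Its input is a matrix $Z$ and a basis $A_1,\dots,A_n$ of a space of matrices. We write $A(x):=\sum_rx_rA_r$.
\begin{enumerate}[{\bf S1}]
\item Write each $3\times3$ minor of $A(x)$ as a linear functional on symmetric three-tensors, evaluated at $x\otimes x\otimes x$. Compute the common kernel $\mathcal K$ of these functionals.
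\item Choose $S\in\mathcal K$ and $a,b\in\R^n$ such that the matrix $S_b:=S(\cdot,\cdot,b)$ is invertible and $S_aS_b^{-1}$ has simple eigenvalues. Let $\xi_1,\dots,\xi_n$ be its eigenvectors.
\item Take an orthonormal basis $p_k,q_k$ of the row space of $A(\xi_k)$, and put $\hat W_k:=p_kq_k^\top-q_kp_k^\top$.
\item Solve $\Omega(Z)=\sum_k\gamma_k\hat W_k$ for $\gamma\in\C^n$. Return the multiset $\{\gamma_k/\bar\gamma_k\}$.
\end{enumerate}
Steps {\bf S1} and {\bf S2} are the method of \cite{DEL,JLV}. The whole procedure needs one eigendecomposition and a number of further operations that is polynomial in $m$.

\begin{lemma}
\label{lem4}
Suppose that {\bf R1} and {\bf R2} hold at $\delta$. Then $M_1,\dots,M_n$ are linearly independent. If the input is $Z(\delta)$ and any basis of their span, almost all choices in {\bf S2} are admissible, and every admissible choice returns $\mathcal A(\delta)$.
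\end{lemma}

\begin{proof}
The degree in $c_k$ of any minor of $M(c)$ is at most $\rank M_k$. Since $c_k^2c_l\in\mathcal P$ for $l\neq k$, {\bf R2} gives $\rank M_k=2$. If $M(c)=0$, then all forms in $\mathcal P$ vanish at $c$. So $c$ has at most one nonzero entry, and hence $c=0$. This proves independence.

Let $x_1,\dots,x_n$ be the basis of $\R^n$ with $A(x_k)=M_k$, and let $X$ be the matrix with these columns. In this basis the minors span $\mathcal P$. Hence $\mathcal K=\spn\{x_k\otimes x_k\otimes x_k\}$. For $S=\sum_k\lambda_kx_k\otimes x_k\otimes x_k$ we have $S_b=X\diag(\lambda_kb^\top x_k)X^\top$. This matrix is invertible for almost all choices, and then
$$
S_aS_b^{-1}=X\diag\Big(\frac{a^\top x_k}{b^\top x_k}\Big)X^{-1}.
$$
The eigenvalues are simple for almost all $a$. In that case, after reordering, $A(\xi_k)$ is a nonzero multiple of $M_k$.

Since $M_k=\Lambda_kC_k$ has rank two, its row space is that of $C_k$. Thus $W_k=r_k\hat W_k$ with $r_k$ real and nonzero. By {\bf R1} and \eqref{key}, the unique solution in {\bf S4} is $\gamma_k=-2s_kr_ku_k$. So $\gamma_k/\bar\gamma_k=e^{4j\delta_k}$.
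\end{proof}

For invertible $Y_0\in\mathcal Y$, let $h_k(Y_0)\in\C^m$ denote the $k$-th column of $B_p^\top Y_0^{-1}B_g$.

\begin{lemma}
\label{lem5}
Under Assumption \ref{ass2} there is an invertible $Y_0\in\mathcal Y$ such that $Q(c):=\sum_kc_kh_k(Y_0)h_k(Y_0)^*$ has the following properties over $\C$.
\begin{enumerate}[{\bf (i)}]
\item The span of its entries contains every $c_k$.
\item The span of its $2\times2$ minors contains every $c_kc_l$ with $k\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: separating $Y_0$ from its conjugate.} For invertible $Y',Y''\in\mathcal Y$ put $h_k':=h_k(Y')$, $h_k'':=h_k(Y'')$ and
$$
\tilde Q(c):=\sum_kc_kh_k'h_k''^\top .
$$
The summands have rank at most one, so the $2\times2$ minors of $\tilde Q(c)$ contain no square $c_k^2$. Hence (i) and (ii) for $\tilde Q$ say that two coefficient matrices have their largest possible ranks, $n$ and $\binom n2$. Their entries are rational in $(Y',Y'')$.

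Suppose that these ranks are attained for one pair. Then there is a nonzero complex polynomial $\Phi(Y',Y'')$ such that, wherever $\Phi\ne0$, both matrices $Y',Y''$ are invertible and the ranks are attained. The function $\Phi(Y_0,\bar Y_0)$ is a nonzero polynomial in $(\re Y_0,\im Y_0)$, since it arises from $\Phi$ by an invertible linear change of variables. At the pair $(Y_0,\bar Y_0)$ we have $\tilde Q=Q$. So it suffices to find one good pair $(Y',Y'')$, and its two members may be chosen \emph{independently}.

\emph{Step 2: choice of the pair.} Let $\alpha(k)$ and $\beta(k)$ be the zones of generator $k$ in the two partitions. Take $Y'$ block diagonal with respect to the first partition. Then $h_k'$ is supported on the PMUs of $\alpha(k)$. We claim that $Y'$ can be chosen so that every $h'_k$ is nonzero and $h_k',h_l'$ are independent whenever $k\ne l$ and $\alpha(k)=\alpha(l)$.

Each requirement is the nonvanishing of a rational function on the linear space of such block diagonal matrices. It is therefore enough to meet them one at a time. For a pair $k,l$, let $N$ be the adjacency matrix of the two paths in Assumption \ref{ass2}(b), and take $Y'=\Id-\epsilon N$ with $\epsilon>0$ small. By the Neumann series, the entries of $[\,h_k'\ h_l'\,]$ at the two end PMUs form a diagonal matrix with positive diagonal. A single path gives $h_k'\neq0$ in the same way. This proves the claim. Choose $Y''$ likewise for the second partition.

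\emph{Step 3: verification.} Let $p\in\C^m$ be supported in a zone $\alpha$ of the first partition, and $q\in\C^m$ in a zone $\beta$ of the second. By Assumption \ref{ass2}(a), at most one generator $r$ lies in both zones, and
\begin{equation}
\label{entry}
p^\top\tilde Q(c)\,q=c_r\,(p^\top h_r')(q^\top h_r''),
\end{equation}
with the value zero if there is none. This proves (i).

For (ii), let $k\ne l$. By Assumption \ref{ass2}(a) and symmetry we may suppose that $\beta(k)\ne\beta(l)$. Choose $p,\tilde p,q,\tilde q$ supported in $\alpha(k),\alpha(l),\beta(k),\beta(l)$, respectively, with
$$
p^\top h_k'=\tilde p^\top h_l'=q^\top h_k''=\tilde q^\top h_l''=1 .
$$
If some generator $r$ lies in both $\alpha(k)$ and $\beta(l)$, then $r\ne k$. By Step 2 we can then require in addition that $p^\top h_r'=0$. Now \eqref{entry} gives $p^\top\tilde Q\tilde q=0$, and so
$$
(p^\top\tilde Qq)(\tilde p^\top\tilde Q\tilde q)-(p^\top\tilde Q\tilde q)(\tilde p^\top\tilde Qq)=c_kc_l .
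$$
By the Cauchy--Binet formula, the left-hand side is a linear combination of $2\times2$ minors of $\tilde Q(c)$.
\end{proof}

We say that a property holds for \emph{generic parameters} if it holds for all parameters allowed in Section \ref{sec2} outside the zero set of a nonzero real polynomial in $(Y,z,s)\in\mathcal Y\times\C^n\times\R^n$. The exceptions have measure zero. The other parameters in \eqref{sg} are not restricted.

\begin{lemma}
\label{lem6}
Under Assumption \ref{ass2}, for generic parameters there is a nonzero trigonometric polynomial $F$ such that every $\delta$ with $F(\delta)\ne0$ is regular.
\end{lemma}

\begin{proof}
\emph{Step 1: one point where {\bf R1}--{\bf R3} hold.} This point serves only to show that certain polynomials are nonzero, so it need not be physical. Fix $\delta^\circ$ with distinct $u_k^2$. Take $z_k=1$, $s_k=\sigma$ and $Y=Y_0-B_gB_g^\top$, with $Y_0$ from Lemma \ref{lem5}, and write $h_k=h_k(Y_0)$.

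For $\sigma=0$ and $w=0$, equations \eqref{stator}, \eqref{net} reduce to $i=\varepsilon-B_g^\top v$ and $Y_0v=B_g\varepsilon+B_pI$. So they are uniquely solvable for small $\sigma$, and the solution is analytic in $(\sigma,\delta)$. The saliency term acts as an internal voltage $-j\sigma u_k\bar i_k$. Hence, for $a\in\C^m$,
\begin{equation}
\label{exp}
C_ka=-h_k^\top a+O(\sigma),\qquad Z(\delta)a=Z_0a+j\sigma\,Q(u)\,\bar a+O(\sigma^2),
\end{equation}
where $Z_0$ does not depend on $\delta$. The second expansion may be differentiated in $\delta$.

At $\sigma=0$ and for real $c$, the matrix $\sum_kc_kW_k$ represents the form $\im(a^*\overline{Q(c)}\,b)$. It vanishes only if $Q(c)=0$, which forces $c=0$ by Lemma \ref{lem5}(i). So {\bf R1} holds for small $\sigma$.

As $\sigma\to0$, the map $-M(c)/(2\sigma)$ tends to $a\mapsto Q(cu)\bar a$, where $cu:=(c_ku_k)_k$. In the coordinates $(a,\bar a)$ its matrix is
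$$
\begin{bmatrix}0&Q(cu)\\ Q(c\bar u)^\top&0\end{bmatrix}.
$$
This change of coordinates does not alter the complex span of the $3\times3$ minors. Among these minors are, up to sign, all products of a $2\times2$ minor of $Q(cu)$ with an entry of $Q(c\bar u)$. By Lemma \ref{lem5}, their span contains every monomial $c_kc_lc_r$ with $k\ne l$. These monomials span $\mathcal P$. The dimension of the span cannot drop under a small perturbation, and the span always lies in $\mathcal P$. So {\bf R2} holds for small $\sigma\ne0$.

Finally, $Z$ depends on $\delta$ only through $u$. The condition $\mathcal A(\delta')=\mathcal A(\delta)$ means that $u'=\Pi u$ for a signed permutation matrix $\Pi$. At $\delta^\circ$ we have $\Pi u\ne u$ for all $\Pi\ne\Id$, and so $Q(\Pi u-u)\ne0$ by Lemma \ref{lem5}(i). By \eqref{exp}, {\bf R3} holds for small $\sigma\ne0$.

\emph{Step 2: genericity.} At the point just found, select a nonzero maximal minor that certifies {\bf R1} and one that certifies {\bf R2}. For each $\Pi\neq\Id$, select a nonzero entry of the difference between the impedances at $\Pi u$ and at $u$. Multiply all these quantities and the numbers $|u_k^2-u_l^2|^2$, $k<l$. After clearing powers of the determinant of \eqref{stator}, \eqref{net}, we get a function $F_1(Y,z,s,\delta)$. It is a real polynomial in the parameters and a trigonometric polynomial in $\delta$, and {\bf R1}--{\bf R3} hold wherever it is nonzero. By Step 1, the polynomial $F_1(\cdot,\delta^\circ)$ is nonzero. From now on fix allowed parameters outside its zero set.

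\emph{Step 3: condition {\bf R4}.} Differentiating $f(Z(\delta))=0$ for $f\in\mathfrak a$ shows that $M_k\in\mathcal T(Z(\delta))$. By Lemma \ref{lem4}, the $M_k$ are independent wherever $F_1\ne0$. It remains to show that $\dim\mathcal T(Z(\delta))\le n$.

Choose $n$ entries $\zeta_1,\dots,\zeta_n$ of $Z(\delta)$ whose Jacobian is nonzero at $\delta^\circ$. They are algebraically independent over $\R$. All entries of $Z$ lie in the field generated by the $\cos2\delta_k$ and $\sin2\delta_k$, which has transcendence degree $n$. Hence each of the other $4m^2-n$ entries $\zeta$ satisfies a nontrivial polynomial identity $f_\zeta(\zeta_1,\dots,\zeta_n,\zeta)=0$. Choose $f_\zeta$ of least degree in the last variable. This degree is positive, and by minimality $\partial f_\zeta/\partial\zeta$ does not vanish identically as a function of $\delta$.

Where all these partial derivatives are nonzero, the $4m^2-n$ differentials $df_\zeta$ are independent, so $\dim\mathcal T(Z(\delta))\le n$. Let $F$ be the product of $F_1$ and the numerators of these partial derivatives.
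\end{proof}

\begin{remark}
The small parameter $\sigma$ appears only in the construction of one point. Lemma \ref{lem6} requires neither weak saliency nor weak coupling between the zones.
\end{remark}

\subsection{Angle and speed estimator}

We now state the main result.

\begin{proposition}
\label{pro2}
Consider the system \eqref{sg}--\eqref{net} under Assumption \ref{ass2}, with generic parameters and with $F$ as in Lemma \ref{lem6}. Define the following estimator, which uses only the record $(V,I)$ and the time $t_c$.
\begin{itemize}
\item Compute $Z_t:=Z(\delta(t))$ from \eqref{zqv}.
\item Let $\hat{\mathfrak a}$ be the set of real polynomials that vanish at $Z_t$ for all $t\in(0,t_c]$.
\item At time $t\ge t_c$, define $\hat{\mathcal T}(Z_t)$ by \eqref{tan} with $\hat{\mathfrak a}$ in place of $\mathfrak a$. Apply {\bf S1}--{\bf S4} to $Z_t$ and a basis of $\hat{\mathcal T}(Z_t)$.
\end{itemize}
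For every solution that satisfies Assumptions \ref{ass1} and \ref{ass3}, whatever its inputs and initial state, the following hold almost surely.
\begin{enumerate}[{\bf (i)}]
\item At every $t>t_c$ with $F(\delta(t))\ne0$, the estimator returns $\mathcal A(\delta(t))$ exactly. Its past outputs also determine the speed $\omega_k(t)$ that belongs to each point of $\mathcal A(\delta(t))$.
\item If the condition of Assumption \ref{ass3} holds on every time interval, as in Lemma \ref{lem3}, then the record on $[0,t]$ determines $\mathcal A(\delta(t))$ at \emph{every} $t>0$.
\item If $(Y,z,s)$ and the generator and PMU locations are known, then at the times in (i) the record determines each labeled angle $\delta_k(t)$ modulo $\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly $\mathfrak a\subseteq\hat{\mathfrak a}$. If $f\in\hat{\mathfrak a}$, the numerator of $f(Z(\delta))$ is a trigonometric polynomial that vanishes on the arc of Assumption \ref{ass3}. So it is zero and $f\in\mathfrak a$. Thus $\hat{\mathcal T}=\mathcal T$.

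If $F(\delta(t))\ne0$, then $\delta(t)$ is regular. By {\bf R4} and Lemma \ref{lem4}, the space $\hat{\mathcal T}(Z_t)$ has dimension $n$ and the output is $\mathcal A(\delta(t))$. The same is true on a short interval that ends at $t$. By {\bf R3}, the points $e^{4j\delta_k}$ are distinct there, so each of them can be followed in time. The left derivative of its argument is $4\omega_k(t)$. This proves (i).

For (ii), run the estimator with $t_c=t/2$. The times at which $F(\delta)\ne0$ form an open dense subset of $[t/2,t]$. Two open dense sets have a dense intersection. Hence $\mathcal A(\delta(\cdot))$ is the only continuous multiset-valued function that agrees with the output on an open dense set.

For (iii), only finitely many $\delta'$ modulo $\pi$ satisfy $\mathcal A(\delta')=\mathcal A(\delta(t))$. By {\bf R3}, exactly one of them gives $Z(\delta')=Z_t$.
\end{proof}

We make no claim that $\hat{\mathfrak a}$ can be computed efficiently. If $n$ is known, the tangent space can instead be approximated by chords. This gives a finite computation that tolerates errors such as those of Lemma \ref{lem1}(ii).

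Let $\hat Z_0,\dots,\hat Z_n$ be estimates of the impedance at times $t_0,\dots,t_n$, in any order. Let $\hat P$ be the orthogonal projector onto $\spn\{\hat Z_r-\hat Z_0\}$. Fix matrices $A_1^0,\dots,A^0_n$, a symmetric tensor $S^0$ and vectors $a,b$. Apply {\bf S1}--{\bf S4} to $\hat Z_0$ and $A_r:=\hat PA_r^0$, with the following changes.
\begin{itemize}
\item In {\bf S1}, let $\mathcal K$ be spanned by the right singular vectors of the stacked functionals for the $n$ smallest singular values.
\item In {\bf S2}, let $S$ be the orthogonal projection of $S^0$ onto $\mathcal K$.
\item In {\bf S3}, use the two dominant right singular vectors. In {\bf S4}, use least squares.
\end{itemize}

\begin{proposition}
\label{pro3}
Fix the parameters and a point $\delta^\star$ at which {\bf R1} and {\bf R2} hold. For almost every choice of $A_r^0,S^0,a,b$ there are $\kappa_0,c_0>0$ with the following property. Let $\delta(t_0)=\delta^\star$ and $\|\hat Z_r-Z(\delta(t_r))\|\le\nu$ for all $r$. Suppose that the matrix $\Delta$ with columns $\delta(t_r)-\delta^\star$, $r=1,\dots,n$, has norm $\eta\le1$ and least singular value $\mu>0$. If
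$$
\kappa:=\frac{\eta^2+\nu}{\mu}\le\kappa_0,
$$
then the output, suitably ordered, is within $c_0\kappa$ of $(e^{4j\delta^\star_k})_k$.
\end{proposition}

\begin{proof}
Let $\mathcal M$ and $\mathcal S$ be the matrices whose columns are the vectorized $M_k(\delta^\star)$ and $\hat Z_r-\hat Z_0$. Taylor's formula gives $\mathcal S=\mathcal M\Delta+O(\eta^2+\nu)$, and so $\mathcal S\Delta^{-1}=\mathcal M+O(\kappa)$. Since $\mathcal M$ has full column rank, $\hat P=P+O(\kappa)$, where $P$ projects onto $\spn\{M_k\}$. Also $\nu\le\kappa$, because $\mu\le1$.

At the exact data $(Z(\delta^\star),P)$ and for almost every choice of the constants, the $A_r$ form a basis and the choice in {\bf S2} is admissible. The modified procedure then coincides with the original one, and Lemma \ref{lem4} applies. At these data the singular subspaces used in {\bf S1} and {\bf S3} are separated from their complements by a gap. The eigenvalues in {\bf S2} are real and simple. The system in {\bf S4} has full column rank, and every $\gamma_k$ is nonzero. Hence, up to ordering, the output is a smooth function of $(\hat Z_0,\hat P)$ near the exact data. The bound follows.
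\end{proof}

\section{A Lower Bound on the Number of PMUs}
\label{sec5}

So far we have used the record only through $Z(\delta(t))$. The next lemma shows that nothing is lost in this way: rotor motions with the same impedance can produce the same complete record. No genericity is assumed in this section.

\begin{lemma}
\label{lem7}
Consider a solution of \eqref{sg}--\eqref{net}. Let $\tilde\delta$ be an adapted $C^2$ curve such that $(Z(\delta)-Z(\tilde\delta))I$ is $C^1$.
\begin{enumerate}[{\bf (i)}]
\item The same system has a solution with angles $\tilde\delta$ and the same record $(V,I)$. It satisfies Assumption \ref{ass1} if the first one does.
\item If $w\equiv0$ and $K_q(\tilde\delta(t))$ has rank $2m$ for all $t$, the second solution can be chosen without unmetered injections.
\end{enumerate}
In both cases, if $\tilde\delta=\delta$ on $[0,t_0]$ with $t_0>0$, the two solutions coincide on $[0,t_0]$.
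\end{lemma}

\begin{proof}
First, $L(\delta)$ is onto for every $\delta$. Indeed, choose any $v$ with prescribed $B_p^\top v$. Equation \eqref{stator} with $\varepsilon=0$ can be solved for $i$, because its determinant is $|z_k|^2-s_k^2=R^2+X_d'X_q'>0$. Then put $w=Yv-B_gi$.

Let tildes denote evaluation at $\tilde\delta$, and let $(\cdot)^+$ be the pseudoinverse. For (i), set
$$
\tilde w:=w+\tilde L^+\big[(Z-\tilde Z)I+KE-\tilde K\tilde E+(L-\tilde L)w\big].
$$
Then $\tilde ZI+\tilde K\tilde E+\tilde L\tilde w=V$ for any $\tilde E$. Let $\tilde E$ solve the two voltage equations in \eqref{sg}, with the original field voltages and initial value and with the currents determined by $(\tilde\delta,\tilde E,I,\tilde w)$. This is an affine differential equation with continuous coefficients, so it has a unique global $C^1$ solution. Define $\tilde P_m$ by the swing equation. Since $\tilde w$ is a $C^1$ process plus a $C^1$ matrix times $w$, Assumption \ref{ass1} is preserved.

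For (ii), set instead $\tilde w=0$ and
$$
\tilde E_q:=E_q+\tilde K_q^+\big[(Z-\tilde Z)I+KE-\tilde K_qE_q-\tilde K_d\tilde E_d\big].
$$
Again the voltage $V$ is reproduced. The equation for $\tilde E_d$ in \eqref{sg}, with the original initial value, is affine with continuous coefficients. So $\tilde E_d$ and $\tilde E_q$ are $C^1$. The remaining equations in \eqref{sg} define continuous inputs $\tilde E_f$ and $\tilde P_m$.

The last claim follows from uniqueness for the affine equations.
\end{proof}

\begin{proposition}
\label{pro4}
Let $n>4m^2$. For every network, all parameters and every PMU placement there is a nonzero trigonometric polynomial $G$ with the following property. Given $0<t_0<t_1$ and a solution with $G(\delta(t_1))\ne0$, there is a second solution that coincides with it on $[0,t_0]$, has the same record for all time, and satisfies $\mathcal A(\tilde\delta(t_1))\ne\mathcal A(\delta(t_1))$. Its inputs and unmetered injections may differ from those of the first.

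Consequently no estimator has property (i) of Proposition \ref{pro2}, for any nonzero $F$, even if it knows the model and the initial state.
\end{proposition}

\begin{proof}
The Jacobian $\mathcal M(\delta)$ of $Z$ has $4m^2$ rows, so its largest rank $r$ is less than $n$. Choose an $r\times r$ minor that is not identically zero, and let $G$ be its numerator (take $G=1$ if $r=0$). Add one more column to this block. The signed maximal minors of the resulting $r\times(r+1)$ matrix, padded with zeros, form a smooth periodic vector field $\xi(\delta)$. It is nonzero wherever $G\ne0$. Every entry of $\mathcal M\xi$ is a minor of order $r+1$ or a determinant with a repeated row. Hence $\mathcal M\xi\equiv0$, and the flow $\varphi_\tau$ of $\xi$ leaves $Z$ invariant.

Take a smooth function $\chi$ with $\chi=0$ on $[0,t_0]$ and $\chi=1$ on $[t_1,\infty)$. Put $\tilde\delta(t):=\varphi_{\tau\chi(t)}(\delta(t))$. Then $Z(\tilde\delta)=Z(\delta)$, so Lemma \ref{lem7}(i) applies. The points with the same rotor axes as $\delta(t_1)$ form a discrete set. Therefore $\mathcal A(\tilde\delta(t_1))\ne\mathcal A(\delta(t_1))$ for all small $\tau\ne0$.

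For the last claim, note that every $C^2$ curve $\delta$ is produced by suitable mechanical powers. Choose a deterministic curve that satisfies Assumption \ref{ass3} with $t_c=t_0$ and has $(FG)(\delta(t_1))\ne0$. Choose any loads that satisfy Assumption \ref{ass1}. For small $\tau$, the second solution also satisfies both assumptions and has $F(\tilde\delta(t_1))\ne0$. An estimator receives the same information in both cases, so it is wrong in at least one.
\end{proof}

Combining Propositions \ref{pro2} and \ref{pro4} with the example after Assumption \ref{ass2} gives the following.

\begin{corollary}
Consider the $\ell\times\ell$ mesh, $\ell\ge2$, with $n=\ell^2$ salient generators and generic parameters. Reconstruction of the rotor axes in the sense of Proposition \ref{pro2}(i) is possible with $4(\sqrt n-1)$ PMUs and no model. It is impossible with fewer than $\sqrt n/2$ PMUs, wherever they are placed, even with the exact model.
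\end{corollary}

Thus, on the mesh, knowledge of the model reduces the number of PMUs by at most a factor of eight.

\begin{remark}
Both saliency and rough load currents are essential. Lemma \ref{lem7} does not use $s_k\neq0$. If all $s_k$ vanish then $Z$ is constant, and if $I$ is $C^1$ then so is $(Z(\delta)-Z(\tilde\delta))I$. In either case the lemma applies to \emph{every} curve $\tilde\delta$. By part (ii), the unknown inputs alone then hide any rotor motion along which $K_q$ has rank $2m$, a condition that $2m$ generators can already meet.
\end{remark}

\section{Concluding Remarks and Future Research}
\label{sec6}

For the salient and lossy generator model of \cite{BOB24}, with noise-free records and the load fluctuations of Assumption \ref{ass1}, we have established the following.
\begin{enumerate}[{\bf E1}]
\item Under a rank condition, the rotor axes can be computed from $n$ PMUs located anywhere in a reciprocal network, with no parameter and no input.
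\item On generic mesh networks, after an excited interval and outside a null set of rotor positions, a number of PMUs of order $\sqrt n$ suffices. No network allows a smaller order.
\end{enumerate}

These are statements about the phasor model, and we have not tested them in simulation. The constants in Proposition \ref{pro3} depend on the network and the operating point. We expect them to be poor for machines that are weakly salient or far from every PMU. Real PMUs also have limited bandwidth, and the phasor model ignores line transients and saturation. Quantifying these effects is the main task for future work. Two theoretical questions also remain open: the best constant in front of $\sqrt n$, and a condition on the graph that is necessary as well as sufficient.

\end{document}
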